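\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\DCSG}{\texttt{DC-SG}}
\newcommand{\GCSG}{\texttt{GC-SG}}
\newcommand{\Guard}{\texttt{Guard}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{\bfseries\Large Gap-Certified Stepsizes: Optimal Objective Rates at Every Iterate of the Subgradient Method under H\"older Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the projected subgradient method for Lipschitz convex functions with H\"older growth of order $p$. For $p>1$, the distance-certified stepsize (\DCSG) of Weraarchakul and Zheng brings the $k$th iterate within distance $O(k^{-1/(2(p-1))})$ of the solution set. We show that its worst-case objective gap is of the same order. We then give a gap-certified stepsize (\GCSG) under which every iterate has the optimal objective gap $O(k^{-p/(2(p-1))})$, with no logarithmic factor. Like \DCSG, it needs no function values, optimal value, Lipschitz constant or horizon. It also keeps the distance rates of \DCSG, with the condition number multiplied by a factor arbitrarily close to one. No predetermined schedule, and no rule that adapts only to subgradient norms, has this objective rate. The new ingredient is a test on inner products with logarithmically many past iterates. Without growth, the same test gives an $O(1/\sqrt k)$ gap at every iterate on bounded sets, where the best predetermined schedule gives $\Theta(\sqrt{\log k/k})$.
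\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{eq:problem}
 \min_{x\in C} f(x),
\end{equation}
where $f$ is a closed convex function on $\R^n$ and $C\subseteq\operatorname{dom}f$ is closed and convex. The solution set $X^\star$ is assumed nonempty, and $f^\star$ is the optimal value. Our main assumption is H\"older growth: for some $c>0$ and $p\ge1$,
\begin{equation}\label{eq:growth}
 f(x)-f^\star\ge c\,\dist(x,X^\star)^p,\qquad\forall x\in C.
\end{equation}
We ask what can be guaranteed for the iterates of the projected subgradient method
\begin{equation}\label{eq:sg}
 x_{k+1}=P_C(x_k-\alpha_kg_k),\qquad g_k\in\partial f(x_k),
\end{equation}
by choosing the stepsizes $\alpha_k>0$ and changing nothing else.

Growth can be exploited by the Polyak stepsize \cite{Polyak}, by decaying schedules \cite{Goffin,JM,Wang}, and by restarts \cite{NN,YL}. Weraarchakul and Zheng \cite{WZ} recently proposed the distance-certified method \DCSG, which uses $p$, $c$ and an initial distance bound, but neither $f^\star$ nor a Lipschitz constant $L$. Their main theorem is the last-iterate estimate
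\begin{equation}\label{eq:old}
 \dist(x_k,X^\star)=O\bigl(k^{-\frac1{2(p-1)}}\bigr)\qquad(p>1),
\end{equation}
with linear convergence for $p=1$. By a lower bound of Wang \cite{Wang}, this distance rate cannot be improved. However, the objective gap that follows from \eqref{eq:old} is only $O(k^{-1/(2(p-1))})$, whereas the lower bound for the gap has order $k^{-p/(2(p-1))}$.

The latter order is attained by restarted methods that return averaged or best points (see \cite{NN,Wang}). For the iterates of \eqref{eq:sg} themselves there is a known obstacle. Standard schedules lose a logarithm in the objective gap \cite{SZ,HLPR}. In the convex and strongly convex cases, the loss can be removed at one horizon fixed in advance \cite{JNN,ZG}. It cannot be removed at all horizons by any schedule: the best anytime rate is $\Theta(\sqrt{\log k/k})$ for convex functions on bounded sets \cite{KS}, and $\Theta(\log k/k)$ for strongly convex functions \cite{SC}.

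We show that an adaptive stepsize overcomes this obstacle. Our gap-certified subgradient method (\GCSG) is an instance of \eqref{eq:sg} and uses the same problem information as \DCSG. It computes numbers $\Delta_k$ such that, at \emph{every} iteration,
\begin{equation}\label{eq:new}
 f(x_k)-f^\star\le\Delta_k=O\bigl(k^{-\frac p{2(p-1)}}\bigr)\qquad(p>1);
\end{equation}
see Theorem~\ref{thm:main}. By \eqref{eq:growth}, this implies \eqref{eq:old}. In fact the distance bounds of \cite{WZ} hold for \GCSG{} with $L/c$ replaced by $(1+\gamma)^{3/2}L/c$, for any chosen $\gamma\in(0,1]$. The rate \eqref{eq:new} is optimal. \DCSG{} misses it by a power of $k$ (Proposition~\ref{prop:dcsg}), and every rule based only on the iteration count and subgradient norms misses it by an unbounded factor (Proposition~\ref{prop:lower}). For $p=2$ we obtain $O(1/k)$, and without growth we obtain $O(1/\sqrt k)$ (Theorem~\ref{thm:nogrowth}). Both are below the limits for schedules quoted above. Finally, when subgradients shrink near $X^\star$ at a H\"older rate valid on all of $\R^n$, we also improve the distance exponent of \cite{WZ} (Theorem~\ref{thm:shrink}).

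Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:method} presents \GCSG{} and proves its certificates. Section~\ref{sec:rates} derives the rates and relates them to earlier work. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

An oracle returns an arbitrary subgradient $g_k$ at $x_k$. If $g_k=0$, then $x_k$ is optimal and we stop, so we assume $g_k\ne0$. Write
\[
 e_k:=\dist(x_k,X^\star)^2,\qquad h_k:=\|g_k\|,\qquad u_k:=g_k/h_k,\qquad q:=\max\{2,p\}.
\]
We call $\alpha_kh_k$ the \emph{length} of step $k$. It is an upper bound on $\|x_{k+1}-x_k\|$. With $x_k^\star:=P_{X^\star}(x_k)$, convexity gives
\[
 b_k:=\ip{g_k}{x_k-x_k^\star}-(f(x_k)-f^\star)\ge0 .
\]

\begin{lemma}[Standard one-step inequalities]\label{lem:basic}
For every $y\in C$, the iteration \eqref{eq:sg} satisfies
\begin{subequations}
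\begin{align}
 \|x_{k+1}-y\|^2&\le\|x_k-y\|^2-2\alpha_k\ip{g_k}{x_k-y}+\alpha_k^2h_k^2,\label{eq:basic}\\
 e_{k+1}&\le e_k-2\alpha_k\bigl(f(x_k)-f^\star+b_k\bigr)+\alpha_k^2h_k^2,\label{eq:basic-e}\\
 f(x_{k+1})&\le f(x_k)+h_{k+1}\,\alpha_kh_k.\label{eq:basic-f}
\end{align}
\end{subequations}
\end{lemma}

\begin{proof}
Nonexpansiveness of $P_C$ gives \eqref{eq:basic}, and the choice $y=x_k^\star$ gives \eqref{eq:basic-e}. The subgradient inequality at $x_{k+1}$ gives \eqref{eq:basic-f}.
\end{proof}

We recall what we need about \DCSG{} \cite[Section~3]{WZ}. Since $ce_k^{p/2}\le f(x_k)-f^\star\le h_k\sqrt{e_k}$, any bound $U_k\ge e_k$ can be refined to the bound
\begin{equation}\label{eq:refine}
 E_k=\min\{U_k,(h_k/c)^{2/(p-1)}\}\quad(p>1),\qquad E_k=U_k\quad(p=1).
\end{equation}
Whenever $h_k^2>qc^2E_k^{p-1}$, \DCSG{} then takes
\begin{equation}\label{eq:dcsg}
 \alpha_k=cE_k^{p/2}/h_k^2,\qquad U_{k+1}=E_k-c^2E_k^p/h_k^2 .
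\end{equation}

\section{A gap-certified subgradient method (\GCSG)}\label{sec:method}

We first design a stepsize that prevents the objective from rising much. We then combine it with a modified \DCSG{} step, and finally prove that the resulting certificates are valid.

\subsection{Guarded stepsize design}

During $m$ subgradient steps of constant length $\tau$, the objective can rise by order $L\tau\log m$ (see \cite{HLPR,ZG}). Algorithm~\ref{alg:guard} limits the rise to $8L\tau$, while at least half of its steps still have length $\tau$. It keeps a reference point $a_j$ at each scale $2^{-j}\tau$ and steps at the largest scale whose reference point certifies the current value. Comparison with past iterates is a familiar device in last-iterate proofs \cite{SZ,JNN,ZG}, and \cite{JNN} halves the stepsize repeatedly as a known horizon approaches. Here the algorithm performs the comparisons itself and uses them to decide when to halve.

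\begin{algorithm}[ht]
\caption{$\Guard(y_0,\tau)$}\label{alg:guard}
\begin{algorithmic}[1]
\Require A point $y_0\in C$ and a length $\tau>0$.
\State Set $\rho_j=2^{-j}\tau$ and $a_j=y_0$ for all $j\ge0$.
\For{$i=0,1,\ldots$}
 \State Let $u$ be the normalized subgradient returned at $y_i$.
 \State Let the \emph{level} $j$ be the least index with $\ip{u}{y_i-a_j}\le3\rho_j$.
 \State If $\ip{u}{y_i-a_j}<0$, reset $a_j\gets y_i$.
 \State Set $t_i=\rho_j$ and $y_{i+1}=P_C(y_i-t_iu)$.
 \State Set $a_l\gets y_{i+1}$ for all $l>j$.
\EndFor
\end{algorithmic}
\end{algorithm}

The level always exists, because $a_l=y_i$ for all large $l$.

\begin{lemma}[Long steps with almost no ascent]\label{lem:guard}
Let $m\ge0$, and let $H$ bound the norms of the subgradients returned at $y_0,\dots,y_m$. Then
\[
 \sum_{i<m}t_i\ge\frac{m\tau}2\qquad\text{and}\qquad f(y_m)\le f(y_0)+8H\tau .
\]
\end{lemma}

\begin{proof}
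Let $N_l$ count the steps of level $l$ among the first $m$. Fix $l$ and follow the squared distance from the current iterate to the current $a_l$. It starts at zero, and by \eqref{eq:basic} it changes as follows.
\begin{itemize}
\item A step of level $j<l$ sets it to zero.
\item A step of level $l$ raises it by at most $\rho_l^2$. Indeed, a reset does not raise it, and $\ip u{y_i-a_l}\ge0$ when the step is taken.
\item A step of level $j>l$ has $\ip u{y_i-a_l}>3\rho_l$, so it lowers it by at least $6\rho_l\rho_j-\rho_j^2>0$. For $j=l+1$ this amount exceeds $2\rho_l^2$.
\end{itemize}
A squared distance is nonnegative, so $N_{l+1}\le N_l/2$. Hence $m=\sum_lN_l\le2N_0$, which proves the first claim.

For the second claim, we show that at the start of each step $i\le m$,
\[
 f(a_l)\le f(y_0)+4H\sum_{j<l}\rho_j\qquad\text{for all }l.
\]
This is true for $i=0$. Suppose it holds at step $i$, of level $j$. The subgradient inequality gives $f(y_i)\le f(a_j)+3H\rho_j$, and it also shows that a reset can only lower $f(a_j)$. If $i<m$, then \eqref{eq:basic-f} gives $f(y_{i+1})\le f(y_i)+H\rho_j\le f(y_0)+4H\sum_{l\le j}\rho_l$, so the bounds persist. Applying the estimate for $f(y_i)$ at $i=m$ and using $\sum_j\rho_j=2\tau$ finishes the proof.
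\end{proof}

The proof gives $N_l\le2^{-l}m$. Thus $m$ steps store at most $\log_2m+2$ distinct reference points and use at most $\sum_l(l+1)N_l\le4m$ inner products to find the levels.

\subsection{Explicit gap-certified stepsize updates}

Fix $\gamma\in(0,1]$. \GCSG{} maintains a distance certificate $E_k$, an anchor $z_k\in C$, and a weight $w_k\in[0,1]$. The anchor serves only to select the stepsize, and the oracle is never called there. Define
\begin{equation}\label{eq:defs}
 B:=\frac{q+1}\gamma,\qquad\delta_k:=cE_k^{p/2},\qquad S_k:=\sum_{i=0}^k\frac1{E_i},\qquad\tau_k:=\sqrt{\frac2{S_k}} .
\end{equation}
When $g_k$ shows that $x_k$ is not much worse than the anchor, we take a \emph{main step}, which is a clipped version of \eqref{eq:dcsg}:
\begin{subequations}\label{eq:main}
\begin{equation}\label{eq:main-step}
 d_k=\min\Bigl\{\frac{\delta_k^2}{(1+\gamma)^3h_k^2},\ \frac{E_k}q,\ \tau_k^2\Bigr\},\qquad\alpha_k=\frac{(1+\gamma)d_k}{\delta_k}.
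\end{equation}
With $\sigma_k:=qd_k/E_k\in(0,1]$, the weight and anchor then become
\begin{gather}
 w_{k+1}=1-(1-\sigma_k)^2(1-w_k),\qquad\beta_k=\frac{\sigma_k(2-\sigma_k)}{w_{k+1}},\label{eq:main-w}\\
 z_{k+1}=\begin{cases}x_k,&\text{if }\ip{g_k}{x_k-z_k}<0,\\(1-\beta_k)z_k+\beta_kx_k,&\text{otherwise.}\end{cases}\label{eq:main-z}
\end{gather}
\end{subequations}
Otherwise we take a \emph{guard step}, according to Algorithm~\ref{alg:guard}. Algorithm~\ref{alg:gcsg} gives the full method. Each iteration is one step of \eqref{eq:sg}, with one subgradient and one projection.

\begin{algorithm}[ht]
\caption{Gap-certified subgradient method (\GCSG)}\label{alg:gcsg}
\begin{algorithmic}[1]
\Require $x_0\in C$, a positive bound $U_0\ge e_0$, growth parameters $p,c$, and $\gamma\in(0,1]$.
\State Set $z_0=x_0$ and $w_0=0$. Once $g_0$ is known, define $E_0$ by \eqref{eq:refine}.
\For{$k=0,1,\ldots$}
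 \State Obtain $g_k\in\partial f(x_k)$.
 \If{$k=0$ or $\ip{u_k}{x_k-z_k}\le B\tau_\ell$}\Comment{main step}
  \State Compute $d_k,\alpha_k,w_{k+1},z_{k+1}$ by \eqref{eq:main}, and set $\ell\gets k$.
 \Else\Comment{guard step}
  \State Let $t$ be the length of the next step of $\Guard(x_{\ell+1},\tau_\ell)$, using $u_k$.
  \State Set $\alpha_k=t/h_k$, $d_k=\tau_\ell^2$, $w_{k+1}=w_k$, $z_{k+1}=z_k$.
 \EndIf
 \State Set $x_{k+1}=P_C(x_k-\alpha_kg_k)$ and $E_{k+1}=E_k-d_k$.
\EndFor
\end{algorithmic}
\end{algorithm}

The certificate $E_k$ controls the anchor as well as the iterate. Put
\[
 Z_k:=\|x_k-z_k\|^2,\quad F_k:=f(z_k)-f^\star,\quad\mu_k:=\frac{\gamma w_kE_k}{q\delta_k},\quad V_k:=e_k+\gamma Z_k+\mu_kF_k .
\]

\begin{proposition}[Distance certificate]\label{prop:dist}
Under \eqref{eq:growth}, \GCSG{} satisfies $E_k>0$ and $e_k\le V_k\le E_k$ for all $k$. Moreover, if $\ell$ is a main step, then the next main step $\ell'$ exists, and for $\ell\le k\le\ell'$,
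\begin{equation}\label{eq:slow}
 \ell'-\ell-1\le\frac{\ell+1}4,\qquad\delta_\ell\le4\delta_k,\qquad\tau_\ell\le2\tau_k .
\end{equation}
\end{proposition}

\begin{proposition}[Gap certificate]\label{prop:gap}
Assume \eqref{eq:growth}. For $k\ge1$, let $\ell$ be the last main step with $\ell\le k$, and let $H_k:=\max_{\ell\le i\le k}h_i$. Then $\ell\ge k/2$ and
\begin{equation}\label{eq:Delta}
 f(x_k)-f^\star\le\Delta_k:=\frac{\delta_\ell}\gamma\Bigl(q+\frac{E_0}{E_0-E_\ell}\Bigr)+(2B+9)H_k\tau_\ell .
\end{equation}
\end{proposition}

Both certificates are computable, and neither needs a bound on the subgradients.

\subsection{Proofs of Propositions~\ref{prop:dist} and~\ref{prop:gap}}

\begin{proof}[Proof of Proposition~\ref{prop:dist}]
Initially $V_0=e_0\le E_0$. We show that $V\le E$ and $E>0$ are preserved by a main step and by any initial part of a run of guard steps.

\emph{Main steps.} Drop the index $k$, mark index $k+1$ by a plus sign, and put $\Gamma:=f(x)-f^\star$. By \eqref{eq:main-step},
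\begin{equation}\label{eq:length}
 (1+\gamma)\alpha^2h^2\le d\le\tau^2,\qquad E^+=(1-\sigma/q)E>0 .
\end{equation}
Since $w^+=(1-\sigma)^2w+\sigma(2-\sigma)\le1$, we have $\sigma\le\beta\le1$. In both cases of \eqref{eq:main-z}, $\ip g{x-z^+}\ge0$ and $\|x-z^+\|^2\le(1-\sigma)Z$. Thus \eqref{eq:basic} gives the first inequality in
\begin{equation}\label{eq:ZF}
 Z^+\le(1-\sigma)Z+\alpha^2h^2,\qquad F^+\le(1-\beta)F+\beta\Gamma .
\end{equation}
The second follows from $f(x)\le f(z)$ in the first case of \eqref{eq:main-z}, and from convexity in the other.

Let $\pi:=(E^+/E)^{1-p/2}$. Bernoulli's inequality gives $\pi\le(1-\sigma/q)^{-q/2}\le(1-\sigma/2)^{-1}$. Therefore
\begin{equation}\label{eq:mu}
 \mu^+(1-\beta)=\pi(1-\sigma)^2\mu\le(1-\sigma)\mu,\qquad
 \mu^+\beta=\frac{\gamma E}{q\delta}\,\pi\sigma(2-\sigma)\le\frac{2\gamma d}\delta .
\end{equation}
Combining \eqref{eq:basic-e} with \eqref{eq:length}--\eqref{eq:mu} and $\alpha=(1+\gamma)d/\delta$ yields
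\[
 V^+\le e-\frac{2d}\delta\Gamma+(1-\sigma)(\gamma Z+\mu F)+d-2\alpha b .
\]
As $e\le E$, growth and Bernoulli's inequality give $\Gamma/\delta\ge(e/E)^{q/2}\ge1-\frac q2(1-e/E)$. Hence $e-2d\Gamma/\delta\le(1-\sigma)e+\sigma E-2d$, and
\begin{equation}\label{eq:V-main}
 V^+\le(1-\sigma)V+\sigma E-d-2\alpha b\le E-d=E^+ .
\end{equation}

\emph{Guard steps.} Let $\ell$ be a main step, put $j:=\ell+1$ and $\tau:=\tau_\ell$, and suppose that steps $j,\dots,j+m-1$ are guard steps. One such step, of length $t\le\tau$, raises $e$ by at most $t\tau$, by \eqref{eq:basic-e}. Since the test in Algorithm~\ref{alg:gcsg} failed, \eqref{eq:basic} shows that it lowers $Z$ by at least $(2B-1)t\tau$. We have $\gamma(2B-1)-1\ge2q$ and $B\ge3$, and the lengths sum to at least $m\tau/2$ by Lemma~\ref{lem:guard}. Thus
\begin{equation}\label{eq:guard-drop}
 Z_{j+m}\le Z_j-m\tau^2,\qquad0\le e_{j+m}+\gamma Z_{j+m}+\mu_jF_j\le V_j-qm\tau^2 .
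\end{equation}
Put $\xi:=m\tau^2/E_j$. Since $V_j\le E_j$, we get $\xi\le1/q$ and $V_j-qm\tau^2\le(1-q\xi)V_j$. In particular $E_{j+m}=(1-\xi)E_j>0$. Also $F_{j+m}=F_j$ and $\mu_{j+m}=(1-\xi)^{1-p/2}\mu_j\le(1-\xi)^{1-q}\mu_j$. Using $1-q\xi\le(1-\xi)^q$, we conclude that
\begin{equation}\label{eq:V-guard}
 V_{j+m}\le(1-\xi)^{1-q}(1-q\xi)V_j\le\frac{E_{j+m}}{E_j}V_j\le E_{j+m}.
\end{equation}

\emph{Proof of \eqref{eq:slow}.} The bound $\xi\le1/q$ reads $m\le E_{\ell+1}S_\ell/(2q)$, which is at most $(\ell+1)/4$ because $E_k$ decreases. So $\ell'$ exists, and we now take $m=\ell'-\ell-1$. For $\ell<k\le\ell'$ we have $E_k\ge(1-1/q)E_{\ell+1}\ge(1-1/q)^2E_\ell$. This gives $\delta_k\ge(1-1/q)^q\delta_\ell\ge\delta_\ell/4$. Finally,
\[
 S_k\le S_\ell+\frac2{E_\ell}+\frac{2m}{E_{\ell+1}}\le\Bigl(3+\frac1q\Bigr)S_\ell\le4S_\ell .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
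We have $z_1=x_0$ and $\|x_1-x_0\|\le\tau_0$ by \eqref{eq:length}, so step $1$ is a main step. Thus $\ell\ge1$, and \eqref{eq:slow} gives $k\le\ell+(\ell+1)/4\le2\ell$.

We first bound $w_\ell$ from below. A main step $i$ raises $Z$ by at most $d_i$, by \eqref{eq:length} and \eqref{eq:ZF}. A run of guard steps lowers $Z$ by at least the sum of its $d_i$, by \eqref{eq:guard-drop}. Since $Z_0=0\le Z_\ell$, main steps account for at least half of $\sum_{i<\ell}d_i=E_0-E_\ell$. With products and sums over main steps $i<\ell$, it follows that
\[
 1-w_\ell=\prod_i(1-\sigma_i)^2\le\exp\Bigl(-2\sum_i\sigma_i\Bigr)\le\Bigl(1+\frac{q(E_0-E_\ell)}{E_0}\Bigr)^{-1}.
\]
Now $\mu_\ell F_\ell\le V_\ell\le E_\ell$ gives
\[
 F_\ell\le\frac{q\delta_\ell}{\gamma w_\ell}\le\frac{\delta_\ell}\gamma\Bigl(q+\frac{E_0}{E_0-E_\ell}\Bigr).
\]
Let $\ell^-$ be the main step before $\ell$. Step $\ell$ passed the test, so
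\[
 f(x_\ell)\le f(z_\ell)+Bh_\ell\tau_{\ell^-}\le f(z_\ell)+2BH_k\tau_\ell
\]
by \eqref{eq:slow}. If $k>\ell$, then Lemma~\ref{lem:guard}, \eqref{eq:basic-f} and \eqref{eq:length} give
\[
 f(x_k)\le f(x_{\ell+1})+8H_k\tau_\ell\le f(x_\ell)+9H_k\tau_\ell .
\]
Adding these estimates proves \eqref{eq:Delta}.
\end{proof}

\section{Convergence rates of \GCSG}\label{sec:rates}

We now bound the two certificates, first for bounded subgradients and then for shrinking ones.

\subsection{Guarantees under bounded subgradients}

Assume $h_k\le L$ for all $k$, as is the case when $f$ is globally $L$-Lipschitz. Set
\[
 \kappa:=L/c,\qquad\kappa_\gamma:=(1+\gamma)^{3/2}\kappa,\qquad K:=\max\{\kappa_\gamma^2,\,qE_0^{p-1}\},\qquad T:=KE_0^{1-p}.
\]

\begin{lemma}[Certificate decrease at every step]\label{lem:decrease}
Assume \eqref{eq:growth} and $h_k\le L$. Every step of \GCSG, main or guard, satisfies
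\begin{equation}\label{eq:decrease}
 E_{k+1}\le E_k-\min\Bigl\{\frac{E_k}q,\frac{E_k^p}{\kappa_\gamma^2}\Bigr\}\le E_k-\frac{E_k^p}K .
\end{equation}
\end{lemma}

\begin{proof}
Let $\theta_k:=\min\{1/q,E_k^{p-1}/\kappa_\gamma^2\}$, which is nonincreasing in $k$. We prove $d_k\ge\theta_kE_k$ by induction. If this holds before step $k$, then $E_k\le(1-\theta_k)^{k-i}E_i$ for $i\le k$. Summing a geometric series gives $S_k\le1/(\theta_kE_k)$, so $\tau_k^2\ge2\theta_kE_k$. At a main step, all three terms in \eqref{eq:main-step} are therefore at least $\theta_kE_k$. At a guard step, $d_k=\tau_\ell^2\ge\tau_k^2$. The second inequality in \eqref{eq:decrease} follows from $E_k\le E_0$.
\end{proof}

The first inequality in \eqref{eq:decrease} is \cite[Lemma~4]{WZ} with $\kappa_\gamma$ in place of $\kappa$. Theorems~1 and~2 of \cite{WZ} are consequences of that recursion alone, so they hold for \GCSG{} after the same replacement. Our main theorem adds the objective gap.

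\begin{theorem}[Optimal gap at every iterate for $p>1$]\label{thm:main}
Assume \eqref{eq:growth} with $p>1$, and $h_k\le L$ for all $k$. Define
\[
 \bar E_k:=\Bigl(E_0^{1-p}+\frac{(p-1)k}K\Bigr)^{-\frac1{p-1}} .
\]
Then, for every $k\ge1$, \GCSG{} satisfies $\dist(x_k,X^\star)^2\le E_k\le\bar E_k$ and
\begin{equation}\label{eq:main-gap}
 f(x_k)-f^\star\le\Delta_k\le\frac{27\sqrt q}\gamma\Bigl(q+\frac Tk\Bigr)\,c\,\bar E_k^{p/2}.
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:decrease} and convexity of $E\mapsto E^{1-p}$, we have $E_{k+1}^{1-p}\ge E_k^{1-p}+(p-1)/K$. Hence $E_k\le\bar E_k$. For \eqref{eq:main-gap} we use two properties of $\bar E_k$:
\begin{equation}\label{eq:two}
 \Bigl(\frac{E_0}{\bar E_k}\Bigr)^p\ge1+\frac{pk}T,\qquad\sum_{i=1}^k\frac1{\bar E_i}\ge\frac Kp\bigl(\bar E_k^{-p}-E_0^{-p}\bigr).
\end{equation}
The first is Bernoulli's inequality for $(1+(p-1)k/T)^{p/(p-1)}$. For the second, extend $\bar E_t$ to real $t\ge0$. Then $1/\bar E_t$ is increasing and is the derivative of $(K/p)\bar E_t^{-p}$, so the sum dominates the integral over $[0,k]$.

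Put $A_k:=q+T/k$ and $\bar\delta_k:=c\bar E_k^{p/2}$. The first property gives
\[
 \frac p{1-(\bar E_k/E_0)^p}\le p+\frac Tk\le A_k .
\]
The second then gives $\tau_k^2=2/S_k\le2A_k\bar E_k^p/K$. As $L^2\le c^2K$, we obtain $L\tau_k\le\bar\delta_k\sqrt{2A_k}$.

Let $\ell$ be as in Proposition~\ref{prop:gap}. Using $1-x^p\le p(1-x)$ on $[0,1]$ and $\ell\ge k/2$, we get
\[
 q+\frac{E_0}{E_0-E_\ell}\le q+\frac p{1-(\bar E_\ell/E_0)^p}\le2q+\frac T\ell\le2A_k .
\]
By \eqref{eq:slow}, $\delta_\ell\le4\bar\delta_k$ and $\tau_\ell\le2\tau_k$. Also $2(2B+9)\le15q/\gamma$. Substituting into \eqref{eq:Delta} and using $A_k\ge q\ge2$,
\[
 \Delta_k\le\frac{\bar\delta_k}\gamma\bigl(8A_k+15q\sqrt{2A_k}\bigr)\le\frac{27\sqrt q}\gamma A_k\bar\delta_k .\qedhere
\]
\end{proof}

By \eqref{eq:refine}, $E_0^{p-1}\le\kappa^2$, so $K\le\max\{8,q\}\kappa^2$. Thus, for $k\ge T$,
\begin{equation}\label{eq:order}
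 f(x_k)-f^\star=O\Bigl(c\,\bigl(\kappa^2/k\bigr)^{\frac p{2(p-1)}}\Bigr),
\end{equation}
with a constant depending only on $p$ and $\gamma$. For $p=2$ we have $\bar E_k=K/(T+k)$, and \eqref{eq:main-gap} with $\gamma=1$ gives $f(x_k)-f^\star=O(L^2/(ck))$ for all $k\ge1$, with an absolute constant.

\begin{theorem}[Sharp growth]\label{thm:sharp}
Assume \eqref{eq:growth} with $p=1$, and $h_k\le L$ for all $k$, so that $K=T=\max\{\kappa_\gamma^2,2\}$. Then the conclusions of Theorem~\ref{thm:main} hold with $\bar E_k:=(1-1/K)^kE_0$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:decrease} gives $E_k\le\bar E_k$. Both parts of \eqref{eq:two} hold with $p=1$, since $(1-1/K)^{-k}\ge1+k/K$ and $1/\bar E_i=K(1/\bar E_i-1/\bar E_{i-1})$. The rest of the previous proof applies unchanged.
\end{proof}

For $p=1$ the gain over \cite{WZ} is only in the prefactor of the gap, where $O(c/\gamma)$ replaces $L$ once $k\ge K$. It comes with a slightly slower contraction.

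\subsection{Faster rates under shrinking subgradients}

Following \cite{WZ}, suppose now that
\begin{equation}\label{eq:shrink}
 h_k\le L\,\dist(x_k,X^\star)^s\qquad\text{for some }s\in[0,p-1],
\end{equation}
and keep the notation $\kappa=L/c$. \GCSG{} knows neither $L$ nor $s$.

\begin{corollary}\label{cor:shrink}
Assume \eqref{eq:growth} and \eqref{eq:shrink}. If $s<p-1$, then
\[
 E_k=O\bigl(k^{-\frac1{p-1-s}}\bigr),\qquad f(x_k)-f^\star\le\Delta_k=O\bigl(k^{-\frac p{2(p-1-s)}}\bigr).
\]
If $s=p-1$, both certificates converge linearly.
\end{corollary}

\begin{proof}
Since $h_k^2\le L^2E_k^s$, the proof of Lemma~\ref{lem:decrease} works with $E_k^{p-s}$ in place of $E_k^p$. Replace $p$ by $p-s$ in the definitions of $K$, $T$ and $\bar E_k$, keeping $q$ and using the geometric $\bar E_k$ if $p-s=1$. As before, $E_k\le\bar E_k$, $q+E_0/(E_0-E_\ell)\le2A_k$ and $\tau_k^2\le2A_k\bar E_k^{p-s}/K$. By \eqref{eq:slow}, $H_k\le LE_\ell^{s/2}\le4L\bar E_k^{s/2}$. So $H_k\tau_k\le4c\bar E_k^{p/2}\sqrt{2A_k}$, and \eqref{eq:main-gap} holds with an extra factor $4$.
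\end{proof}

The distance rate here is that of \cite[Corollary~2]{WZ}. It improves when the subgradient bound holds everywhere, as it does for $f(x)=\|Ax\|^p$ with $C=\R^n$ and $s=p-1$.

\begin{theorem}[Improved distance exponent]\label{thm:shrink}
Assume \eqref{eq:growth}, and let $0<s\le\min\{1,p-1\}$. Suppose that $f$ is finite on $\R^n$ and that $\|g\|\le L\dist(x,X^\star)^s$ for all $x\in\R^n$ and $g\in\partial f(x)$. If $s<p-1$, then
\[
 E_k=O\bigl(k^{-\frac{1+s}{p-1-s}}\bigr).
\]
If $s=p-1$ and $0<\epsilon<E_0$, then $E_k\le\epsilon$ after $O\bigl((1+\kappa^{2/p})\log(2E_0/\epsilon)\bigr)$ steps.
\end{theorem}

\begin{proof}
Set $Q_0=1$. After a main step set $Q_{k+1}=V_{k+1}/E_{k+1}$, and after a guard step set $Q_{k+1}=Q_k$. By \eqref{eq:V-main} and \eqref{eq:V-guard}, $V_k\le Q_kE_k\le E_k$. Let
\[
 Y_k:=\frac{Q_k+2q}{2q+1}E_k\in[E_k/2,\,E_k].
\]
At a main step, \eqref{eq:V-main} and $\sigma_kE_k=qd_k$ give
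\begin{equation}\label{eq:Y}
 (2q+1)(Y_k-Y_{k+1})\ge(q+1)d_k+2\alpha_kb_k .
\end{equation}
At a guard step the left side equals $(Q_k+2q)d_k\ge(q+1)d_k$. Put $\nu:=p/(1+s)\ge1$ and $K':=\max\{8(2\kappa)^{2/(1+s)},E_0^{\nu-1}\}$. We claim that
\begin{equation}\label{eq:Y-rec}
 (2q+1)(Y_k-Y_{k+1})\ge Y_k^\nu/K' .
\end{equation}
Suppose this holds before step $k$. The geometric series argument of Lemma~\ref{lem:decrease} gives $S_k\le\sum_{i\le k}1/Y_i\le(2q+1)K'/Y_k^\nu$, so $(q+1)\tau_k^2\ge Y_k^\nu/K'$. This proves \eqref{eq:Y-rec} if $d_k\ge\tau_k^2$. If $d_k=E_k/q$, it follows from $(q+1)d_k\ge Y_k\ge Y_k^\nu/K'$.

In the remaining case, $k$ is a main step with $d_k\ge\delta_k^2/(8h_k^2)$. Let $t:=(h_k/(2L))^{1/s}$ and $y:=x_k^\star+tu_k$. The subgradient inequalities at $x_k$ and at $y$ give
\[
 f(x_k)+\ip{g_k}{y-x_k}\le f(y)\le f^\star+Lt^{1+s}=f^\star+th_k/2 .
\]
Thus $b_k\ge th_k/2$. As $\alpha_k\ge d_k/\delta_k$, the right side of \eqref{eq:Y} is at least $\frac18(\delta_k^2/h_k^2+\delta_kt/h_k)$. The first term in parentheses decreases in $h_k$, and the second is nondecreasing in $h_k$ because $s\le1$. With $t_*:=(\delta_k/(2L))^{1/(1+s)}$, both equal $t_*^2$ at $h_k=\delta_k/t_*$. Their sum is therefore at least $t_*^2=E_k^\nu(2\kappa)^{-2/(1+s)}$, which proves \eqref{eq:Y-rec}.

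Solving \eqref{eq:Y-rec} as in Theorem~\ref{thm:main} gives $Y_k=O(k^{-1/(\nu-1)})$ when $\nu>1$. When $\nu=1$ we have $q=2$ and $Y_k\le(1-1/(5K'))^kE_0$. Finally, $E_k\le2Y_k$.
\end{proof}

For $p=2$ and $s=1$, this reduces the dependence on the condition number from $\kappa^2$ in \cite{WZ} to $\kappa$. The test point $x_k^\star+tu_k$ comes from the classical analysis of normalized subgradient steps (see \cite{Grimmer}). Rates of this type are known for the Polyak stepsize, which needs $f^\star$, under H\"older smoothness and growth \cite{He}.

\subsection{Comparison with the state of the art}

Table~\ref{tab:compare} lists dimension-free gap rates that hold at all iterates of \eqref{eq:sg}. A strongly convex function satisfies \eqref{eq:growth} with $p=2$, so Theorem~\ref{thm:main} removes the logarithm that \cite{SC} proves necessary for schedules.

\begin{table}[ht]
\centering\small
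\caption{Worst-case $f(x_k)-f^\star$ without a known horizon. Here $r=p/(2(p-1))$.}\label{tab:compare}
\begin{tabular}{llll}
\toprule
Problem class&Stepsize&Objective gap&Reference\\
\midrule
Growth, $p>1$&\DCSG&$\Theta(k^{-r/p})$&\cite{WZ}, Proposition~\ref{prop:dcsg}\\
&any norm-based rule&not $O(k^{-r})$&Proposition~\ref{prop:lower}\\
&\GCSG&$\Theta(k^{-r})$&Theorem~\ref{thm:main}, Proposition~\ref{prop:lower}\\
\midrule
Strongly convex&best schedule&$\Theta(\log k/k)$&\cite{SC}\\
&\GCSG&$O(1/k)$&Theorem~\ref{thm:main}\\
\midrule
Convex, bounded $C$&best schedule&$\Theta(\sqrt{\log k/k})$&\cite{KS}\\
&\Guard{} in epochs&$O(1/\sqrt k)$&Theorem~\ref{thm:nogrowth}\\
\bottomrule
\end{tabular}
\end{table}

Without growth, Kornowski and Shamir \cite[Theorem~3]{KS} show that no fixed stepsize sequence guarantees a gap $o(LD\sqrt{\log k/k})$ for all $L$-Lipschitz convex functions on sets of diameter $D$. This confirmed a conjecture of \cite{JNN}. Lemma~\ref{lem:guard} shows that the restriction to fixed sequences is essential.

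\begin{theorem}[No growth condition]\label{thm:nogrowth}
Let $C$ have diameter at most $D$. There is a stepsize rule for \eqref{eq:sg}, using only $D$, the iterates and the subgradients, such that whenever $h_k\le L$ for all $k$,
\[
 f(x_k)-f^\star\le\frac{31LD}{\sqrt{k+1}}\qquad\text{for every }k\ge0 .
\]
\end{theorem}

\begin{proof}
In epoch $j=0,1,\ldots$, put $\tau=2^{-j}D$ and $m=4^j$, and run \Guard{} with length $\tau$ from the current point. Write $y_i$, $t_i$ and $v_i$ for its iterates, lengths and normalized subgradients. After $m$ steps, form $z=\sum_{i<m}t_iy_i/\sum_{i<m}t_i$. Continue until the first $i\ge m$ with $\ip{v_i}{y_i-z}\le\tau$. The next epoch starts at this $y_i$, with the same subgradient.

For $x^\star\in X^\star$ we have $f(y_i)-f^\star\le L\ip{v_i}{y_i-x^\star}$. Summing \eqref{eq:basic} and using $\sum_{i<m}t_i\ge m\tau/2$ and $D^2=m\tau^2$ gives
\[
 f(z)-f^\star\le L\,\frac{D^2+\tau\sum_{i<m}t_i}{2\sum_{i<m}t_i}\le\frac32L\tau .
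\]
Each later step of the epoch lowers $\|y_i-z\|^2$ by at least $t_i\tau$, so these steps have total length at most $D^2/\tau=m\tau$. The epoch thus has total length at most $2m\tau$, and at most $4m$ steps by Lemma~\ref{lem:guard}. By the stopping test, it ends with gap at most $\frac52L\tau$.

Every epoch therefore starts with gap at most $5L\tau$; for $j=0$, use $f(x_0)-f^\star\le LD$. By Lemma~\ref{lem:guard}, all its iterates have gap at most $13L\tau$. If step $k$ lies in epoch $j$, then $k+1\le\sum_{i\le j}4^{i+1}\le\frac{16}34^j$. The claim follows from $52/\sqrt3<31$.
\end{proof}

These results concern the iterates of \eqref{eq:sg}, and we do not claim a better oracle complexity for unrestricted methods. Quasi-monotone methods \cite{NS} control every iterate by building averaging into the update. Recent bundle and restart methods \cite{JTZ,WG} adapt to unknown growth parameters, which \GCSG{} does not. In fixed dimension, a constant stepsize tuned to the horizon avoids the logarithm at the price of a dimension factor \cite{BCCP}.

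\section{Worst-case examples}\label{sec:lower}

Fix $p>1$ and $c,L,U_0>0$, and put $r:=p/(2(p-1))$. For a given stepsize rule, let $G_k$ be the supremum of $f(x_k)-f^\star$ over all dimensions, all problems \eqref{eq:problem} with globally $L$-Lipschitz $f$ satisfying \eqref{eq:growth}, all $x_0\in C$ with $e_0\le U_0$, and all choices of subgradients. Growth and Lipschitz continuity give $G_k\le L\kappa^{1/(p-1)}$.

\subsection{The objective gap of \DCSG}

\begin{proposition}\label{prop:dcsg}
If $U_0^{p-1}<\kappa^2/q$, then \DCSG{} has $G_k=\Theta(k^{-1/(2(p-1))})$.
\end{proposition}

\begin{proof}
The upper bound follows from \eqref{eq:old}. For the lower bound, take $f(x)=L|x|$ on $C=\{x\in\R:|x|\le\kappa^{1/(p-1)}\}$, which satisfies \eqref{eq:growth}. While $h_k=L$, formulas \eqref{eq:refine} and \eqref{eq:dcsg} give $E_k=U_k$ and $U_{k+1}=U_k-U_k^p/\kappa^2$. The lengths $t_k=U_k^{p/2}/\kappa\le\sqrt{U_0}$ are strictly decreasing. Since $U_{k+1}^{1-p}-U_k^{1-p}\to(p-1)/\kappa^2$, we have $U_k=\Theta(k^{-1/(p-1)})$.

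Fix a large $N$. Define $x_N=0$, $x_{N-1}=t_{N-1}$, and $x_k=x_{k+1}-t_k\operatorname{sign}(x_{k+1})$ for $k<N-1$. By backward induction, $0<|x_k|\le t_k$ for $k<N$ and the signs alternate. Hence $x_0,\dots,x_N$ is a trajectory of \DCSG{} with $e_0\le U_0$. At $x_N=0$, let the oracle return $g_N=c(2qU_N^{p-1})^{1/2}$, which is at most $L$ for large $N$. Then $E_N=U_N$, formula \eqref{eq:dcsg} applies, and $f(x_{N+1})=L\sqrt{U_N/(2q)}$.
\end{proof}

\subsection{Limits of other stepsize rules}

Call a rule \emph{norm-based} if $\alpha_k$ is a function of $k$, $h_0,\dots,h_k$ and $(p,c,L,U_0)$. This covers \DCSG{} and every predetermined schedule. Part (i) below uses the classical coordinate construction \cite{NY}; see \cite[Corollary~1]{Wang} for a sharper bound in the unconstrained setting. Part (ii) adapts the construction of \cite{HLPR} and the strategy of \cite{KS} to H\"older growth.

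\begin{proposition}\label{prop:lower}
\textup{(i)} Every stepsize rule has $G_k\ge c\,(\kappa^2/(k+1))^r$ for all large $k$, so \eqref{eq:order} is optimal. \textup{(ii)} Every norm-based rule has $\limsup_kk^rG_k=\infty$.
\end{proposition}

\begin{proof}
Rescale so that $L=1$. Put $R:=(pc)^{-1/(p-1)}$, and let $\varphi(t)=ct^p$ on $[0,R]$, extended with slope one. Given a finite set $\mathcal V$ of unit vectors, define
\[
 f_0(x):=\max\Bigl\{0,\max_{v\in\mathcal V}\ip vx\Bigr\},\qquad X:=\{f_0=0\},\qquad f:=\max\{f_0,\varphi(\dist(\cdot,X))\},
\]
and $C:=\{\dist(\cdot,X)\le R\}$. Then $f$ is convex and $1$-Lipschitz, $X^\star=X$, $f^\star=0$, and \eqref{eq:growth} holds. Call $x\in C$ \emph{regular} if $c\dist(x,X)^p\le f_0(x)$. At a regular point, each $v\in\mathcal V$ with $\ip vx=f_0(x)$ is a subgradient of $f$.

(i) Let $\mathcal V$ be the standard basis of $\R^M$ and $x_0=(\eta,\dots,\eta)$, where
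\begin{equation}\label{eq:orthant}
 cM^{p/2}\eta^{p-1}\le1,\qquad\eta\sqrt M\le\min\{R,\sqrt{U_0}\}.
\end{equation}
Since $\dist(x,X)\le\sqrt Mf_0(x)$, every $x\le x_0$ is regular. Let the oracle return the basis vector of a largest coordinate, so that each step lowers one coordinate. For $M=k+1$, one coordinate of $x_k$ still equals $\eta$. The choice $\eta=c^{-1/(p-1)}(k+1)^{-r}$ satisfies \eqref{eq:orthant} for large $k$ because $r>1/2$, and it gives the claim.

(ii) Suppose $G_k\le Ak^{-r}$ for all $k\ge1$. Let $t_k$ be the stepsizes produced when all observed norms equal one.

\emph{Step 1: late steps are short.} Take $\mathcal V=\{\pm1\}$, so that $f(x)=|x|$, with $x_0=0$ and unit subgradients. For large $k$, both $|x_k|$ and $|x_{k+1}|$ are at most $Ak^{-r}<R$. The projection is then inactive, and $t_k\le2Ak^{-r}$.

\emph{Step 2: many steps are not much shorter.} For large $N$, put $\epsilon:=2AN^{-r}$. Use the instance from (i) with $\eta=2\epsilon$ and $M=\lfloor(c(4A)^{p-1})^{-2/p}N\rfloor$. Then \eqref{eq:orthant} holds, and $M\ge2aN$ for a constant $a\in(0,1)$. For $k<N$, lower a largest coordinate by $t_k$. If some coordinate ended at $\epsilon$ or above, this would be a valid run with $f(x_N)\ge\epsilon>G_N$. So every coordinate drops by more than $\epsilon$, and $\sum_{k<N}\min\{t_k,\epsilon\}\ge2aN\epsilon$. Hence
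\[
 \sum_{aN\le k<N}t_k\ge(aN-1)\epsilon,\qquad t_k\le\bar t:=a^{-r}\epsilon\quad\text{for }k\ge aN,
\]
where the second bound is Step~1. Put $\vartheta:=a^{1+r}/2$ and fix an integer $m$. Cover the indices in $[aN,N)$ by at most $N/m+1$ consecutive blocks of $m$ indices. For large $N$, some block, starting at $k_0\ge aN$, has stepsizes $s_j:=t_{k_0+j}\le\bar t$ with $\sum_{j<m}s_j\ge\vartheta m\bar t$.

\emph{Step 3: such a block can raise the objective.} Fix $1\le J\le m$. With orthonormal vectors $\mathbf e_0,\dots,\mathbf e_J$, put
\[
 \omega_j:=\frac{s_j}{4\bar t(J-j)}\quad(j<J),\qquad
 v_i:=\sum_{j<i}\omega_j\mathbf e_j-\Bigl(1-\sum_{j<i}\omega_j^2\Bigr)^{1/2}\mathbf e_i\quad(i\le J).
\]
Here $\omega_j\le1/4$ and $\sum_j\omega_j^2\le1/8$, so each $v_i$ is a unit vector and the square root exceeds $1/2$. Let $\mathcal V$ consist of the $v_i$ and of $k_0$ further orthonormal vectors orthogonal to all $\mathbf e_j$. Start at $x_0=0$ and return these further vectors in the first $k_0$ steps, during which the iterates stay in $X$. Then return $v_0,v_1,\dots$ in order.

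The $\mathbf e_j$-coordinate of $x_{k_0+i}$ is zero for $j\ge i$. For $j<i$ it is at least $s_j/2-\omega_j(J-j)\bar t=s_j/4$. Thus $v_i$ attains $f_0$ at $x_{k_0+i}$, and
\begin{equation}\label{eq:rise}
 f_0(x_{k_0+J})\ge\sum_{j<J}\frac{s_j^2}{16\bar t(J-j)} .
\end{equation}
To see that this run is valid, let $\zeta:=\sum_j2^{j+2}\mathbf e_j$. Then $\ip{v_i}\zeta\le-1$ for all $i$, so each of these iterates satisfies $x+f_0(x)\zeta\in X$. Hence $\dist(x,X)\le2^{m+3}f_0(x)$, while $f_0(x)\le m\bar t$. As $p>1$, $m$ is fixed and $\bar t\to0$, all the iterates are regular for large $N$.

By Cauchy--Schwarz, $\sum_{j<m}s_j^2\ge\vartheta^2m\bar t^2$. Indices with $m-j\le\vartheta^2m/2$ contribute at most $\vartheta^2m\bar t^2/2$ to this sum. Averaging the right side of \eqref{eq:rise} over $J=1,\dots,m$, we find a $J$ with
\[
 G_{k_0+J}\ge\frac1{16m\bar t}\sum_{j<m}s_j^2\log(m-j)\ge\frac{\vartheta^2\bar t}{32}\log\frac{\vartheta^2m}2 .
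\]
But $G_{k_0+J}\le A(aN)^{-r}=\bar t/2$. Since $\vartheta$ does not depend on $m$, a large $m$ gives a contradiction.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

With the problem information used by \DCSG, a choice of stepsizes gives the projected subgradient method the optimal order of objective gap at every iterate under H\"older growth with $p>1$. Predetermined and norm-based rules cannot do this. The costs are $O(\log k)$ stored vectors, a factor $(1+\gamma)^{3/2}$ in the condition number, and a factor $1/\gamma$ in the gap bound. We have not optimized the constants. It remains open whether a bounded number of stored vectors suffices, and whether a similar rule exists for stochastic subgradients.

\begin{thebibliography}{99}\small
\bibitem{Polyak} B.~T. Polyak. Minimization of unsmooth functionals. \emph{USSR Comput. Math. Math. Phys.}, 9(3):14--29, 1969.
\bibitem{Goffin} J.-L. Goffin. On convergence rates of subgradient optimization methods. \emph{Math. Program.}, 13:329--347, 1977.
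\bibitem{JM} P.~R. Johnstone and P.~Moulin. Faster subgradient methods for functions with H\"olderian growth. \emph{Math. Program.}, 180:417--450, 2020.
\bibitem{Wang} A.~L. Wang. Optimal subgradient methods for Lipschitz convex optimization with error bounds. arXiv:2512.13863.
\bibitem{NN} A.~S. Nemirovski and Yu.~E. Nesterov. Optimal methods of smooth convex minimization. \emph{Zh. Vychisl. Mat. Mat. Fiz.}, 25(3):356--369, 1985.
\bibitem{YL} T.~Yang and Q.~Lin. RSG: Beating subgradient method without smoothness and strong convexity. \emph{J. Mach. Learn. Res.}, 19, 2018.
\bibitem{WZ} K.~Weraarchakul and Y.~Zheng. Distance-certified Polyak-type stepsizes for subgradient methods under H\"older growth. arXiv:2611.19788.
\bibitem{SZ} O.~Shamir and T.~Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. In \emph{ICML}, 2013.
\bibitem{HLPR} N.~J.~A. Harvey, C.~Liaw, Y.~Plan, and S.~Randhawa. Tight analyses for non-smooth stochastic gradient descent. In \emph{COLT}, 2019.
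\bibitem{JNN} P.~Jain, D.~Nagaraj, and P.~Netrapalli. Making the last iterate of SGD information theoretically optimal. In \emph{COLT}, 2019.
\bibitem{ZG} M.~Zamani and F.~Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134.
\bibitem{KS} G.~Kornowski and O.~Shamir. Gradient descent's last iterate is often (slightly) suboptimal. arXiv:2604.13870, version of October 2026.
\bibitem{SC} Optimal last-iterate rates for strongly convex stochastic gradient descent. Preprint, arXiv:2612.41420.
\bibitem{Grimmer} B.~Grimmer. Convergence rates for deterministic and stochastic subgradient methods without Lipschitz continuity. \emph{SIAM J. Optim.}, 29(2), 2019.
\bibitem{He} C.~He, W.~Gao, B.~Jiang, M.~Udell, and S.~Zhang. New results on the Polyak stepsize: Tight convergence analysis and universal function classes. arXiv:2512.06231.
\bibitem{NS} Yu.~Nesterov and V.~Shikhman. Quasi-monotone subgradient methods for nonsmooth convex minimization. \emph{J. Optim. Theory Appl.}, 165, 2015.
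\bibitem{JTZ} L.~Jiang, K.~Tang, and Z.~Zhang. Optimal parameter-free first-order methods for convex optimization with unknown growth and smoothness. arXiv:2607.11878.
\bibitem{WG} Y.~Wu and B.~Grimmer. A parameter-free restart scheme without logarithmic overheads in sublinear regimes. arXiv:2605.30502.
\bibitem{BCCP} G.~Beretta, T.~Cesari, R.~Colomboni, and A.~Paudice. A minimax analysis of the last iterate of the subgradient method in finite dimension. arXiv:2607.15980.
\bibitem{NY} A.~S. Nemirovski and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\end{thebibliography}

\end{document}
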